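# STRICTLY MONOTONE FUNCTIONS FOR WEAKLY CLOSED DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality scheme of Bao, Le, Tammer and Tuan for nondominated solutions presupposes a function which is strictly monotone with respect to the domination structure. We study when such a function exists for structures that induce a partial order and have a weakly closed graph. The Banach spaces on which every such structure has a norm continuous strictly monotone function are exactly the reflexive spaces of density less than the bounding number $\mathfrak b$. For the Hilbert space of dimension $\aleph_1$, this property is therefore independent of ZFC. On a weakly compact subset of any Banach space, a norm continuous strictly monotone function always exists. If continuity is not required, one exists on every weakly countably determined space, and weakly closed sections suffice. Duality statements for nondominated solutions follow.

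**Keywords.** Vector optimization; Variable domination structure; Strictly monotone function; Reflexive space; Duality.

**2020 Mathematics Subject Classification.** 90C29, 46B26, 54F05, 03E17.

## 1. INTRODUCTION

In vector optimization with a domination structure, each element $y$ of the image space has its own set $\mathcal K(y)$ of dominated directions; see [8]. Bao, Le, Tammer and Tuan [2, Section 4.2] built a dual problem for nondominated solutions from the set $\mathfrak S$ of strictly $\mathcal K$-monotone functions. They assume that $\mathfrak S\neq\emptyset$, and they construct a member of $\mathfrak S$ when a suitable second structure is given [2, Assumption 4.1]. If $\mathfrak S$ is empty, their dual problem has no feasible point.

For other purposes, [2] uses a transitivity condition on $\mathcal K$ and a closed graph condition. This suggests a question: *do order and closedness alone produce a member of $\mathfrak S$, and can it be chosen continuous?*

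In utility theory, members of $\mathfrak S$ are called Richter–Peleg utilities [15, 16]. Levin [12] obtained continuous ones for closed preorders on locally compact separable metric spaces. Caterino, Ceppitelli and Maccarino [7] extended this to submetrizable hemicompact $k$-spaces, which covers weakly closed orders on separable reflexive spaces. Without such countability assumptions, the positive results we know concern total preorders [6] or representations by possibly uncountable families of functions [5, 13, 14]. Norm closedness is not enough, since every nonseparable metric space carries a closed total preorder with no utility [9].

We answer the question for structures that induce a partial order and have a weakly closed graph. No convexity or translation invariance is assumed.

- All such structures on a Banach space $Y$ have a norm continuous strictly monotone function if and only if $Y$ is reflexive and $\operatorname{dens}Y<\mathfrak b$ (Theorem 4.2).
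- On each weakly compact subset of any Banach space, such a structure has a norm continuous strictly monotone function (Theorem 4.1).
- On weakly countably determined spaces, including all reflexive spaces, $\mathfrak S\ne\emptyset$ (Theorem 3.2).

The main tool is a representation theorem for preorders with closed sections that needs no separability (Theorem 3.1).

Section 2 collects definitions and the results we quote. Section 3 treats existence and Section 4 treats continuity. Section 5 returns to duality, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $Y\neq\{0\}$ is a real Banach space, $\operatorname{dens}Y$ is the least cardinality of a norm dense subset, $B_m:=\{y:\|y\|\le m\}$ and $\mathbb N=\{1,2,\dots\}$. A domination structure $\mathcal K:Y\rightrightarrows Y$ induces the relation
$$y\preceq_{\mathcal K}z\ :\Longleftrightarrow\ z\in y+\mathcal K(y).$$
We use the following conditions. The first three come from [2].

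- **(C1)** Each $\mathcal K(y)$ is closed, differs from $\{0\}$ and $Y$, and satisfies $\mathcal K(y)\cap-\mathcal K(y)=\{0\}$.
- **(C2)** There is $k\neq0$ with $k\in\operatorname{int}\mathcal K(y)$ and $\mathcal K(y)+(0,\infty)k\subseteq\operatorname{int}\mathcal K(y)$ for all $y$.
- **(C2)′** There is $k\ne0$ with $k\in\mathcal K(y)$ and $\mathcal K(y)+[0,\infty)k\subseteq\mathcal K(y)$ for all $y$.
- **(O)** The relation $\preceq_{\mathcal K}$ is reflexive, transitive and antisymmetric.
- **(W)** The graph of $\mathcal K$, or equivalently of $\preceq_{\mathcal K}$, is weakly sequentially closed.

By the Eberlein–Šmulian theorem, (W) implies that the graph of $\preceq_{\mathcal K}$ meets $A\times A$ in a weakly compact set whenever $A$ is weakly compact.

**Definition 2.1.** Let $\preceq$ be a preorder on a set $Z$. Its *sections* are
$$U^+(z):=\{x:z\preceq x\},\qquad U^-(z):=\{x:x\preceq z\}.$$
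A set $W$ is *increasing* if $U^+(z)\subseteq W$ for all $z\in W$. A function $s:Z\to\mathbb R$ is *monotone* if $y\preceq z$ implies $s(y)\le s(z)$. It is *strictly monotone* if, in addition, $s(y)<s(z)$ whenever $y\preceq z$ and $z\not\preceq y$.

As in [2], $\mathfrak S$ is the set of functions $s:Y\to\mathbb R$ with $s(y)<s(z)$ whenever $y\preceq_{\mathcal K}z$ and $y\ne z$. Under (O), these are the strictly monotone functions for $\preceq_{\mathcal K}$. Antisymmetry is clearly necessary for $\mathfrak S\neq\emptyset$. Transitivity cannot simply be omitted either.

**Example 2.1.** Let $\mathcal K\equiv\{(u,v)\in\mathbb R^2:v\ge\min\{u,0\}^2\}$. This set is convex and satisfies (C1) and (C2). It contains $(1,0)$, and for each $\delta>0$ it contains $(-1,\delta)/n$ for large $n$. Any $s\in\mathfrak S$ would thus satisfy $s(0,v)<s(1,v)<s(0,v')$ for $v<v'$. This gives uncountably many disjoint open intervals, so $\mathfrak S=\emptyset$.

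**Definition 2.2.** A topological space $Z$ is *countably determined* if there are a countable family $\mathcal N$ of subsets and compact sets $C_z\ni z$, $z\in Z$, such that every open $O\supseteq C_z$ satisfies $C_z\subseteq N\subseteq O$ for some $N\in\mathcal N$. We call $Z$ *admissible* if, moreover, there is an injection $J:Z\to c_0(\Gamma)$, for some set $\Gamma$, whose coordinates are continuous.

Every $\sigma$-compact space is countably determined. If $Z$ is admissible, so is $Z\times\mathbb R$: use the sets $C_z\times[-m,m]$ and $N\times[-m,m]$, and add one coordinate to $J$.

A Banach space is *weakly countably determined* (WCD) if its weak topology is countably determined. We use three known facts.

**(F1)** Weakly compactly generated spaces, in particular reflexive spaces, are WCD. Every WCD space has a bounded linear injection into some $c_0(\Gamma)$. See [1, 17] and [10, Chapter 7].

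Thus WCD spaces and weakly compact sets are admissible in the weak topology. A reflexive space is also admissible in its *bounded weak topology*, in which a set is closed if it meets every $B_m$ in a weakly closed set.

**(F2)** Let a compact Hausdorff space carry a preorder with closed graph. Every continuous monotone function from a closed subset into $[0,1]$ extends to such a function on the whole space. See [14] and [13, Theorems 2.4 and 3.4]. In particular, if $y\not\preceq z$, there is such a function with $\phi(y)=1$ and $\phi(z)=0$.

**(F3)** A set $\Sigma\subseteq\mathbb N^{\mathbb N}$ is *bounded* if there is $\nu\in\mathbb N^{\mathbb N}$ such that each $\sigma\in\Sigma$ satisfies $\sigma(m)\le\nu(m)$ for all large $m$. The *bounding number* $\mathfrak b$ is the least cardinality of an unbounded set. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, and Martin's axiom implies $\mathfrak b=2^{\aleph_0}$. See [4].

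## 3. EXISTENCE OF STRICTLY MONOTONE FUNCTIONS

In this section $Z$ is admissible, with $\mathcal N$, $C_z$ and $J$ as in Definition 2.2. We may assume that $\mathcal N$ is closed under finite intersections. We also fix a linear order on $\Gamma$.

Call a family $H$ of subsets of $\Gamma$ *finitely generated* if there are finite sets $G_1,\dots,G_p$, $p\ge1$, such that $H$ consists of all sets containing some $G_i$. The union $F(H)$ of the minimal members of $H$ is then finite and belongs to $H$. For a finite set $F\supseteq F(H)$, we have $G\in H$ if and only if $G\cap F\in H$. The rational number
$$\mu(H):=2^{-|F|}\,\#\{G\subseteq F:G\in H\}$$
does not depend on $F$. Using the same $F$ for two finitely generated families, we get
$$H\subseteq H'\ \text{ and }\ \mu(H)=\mu(H')\ \Longrightarrow\ H=H'.\tag{3.1}$$

For $\varepsilon>0$, $x\in Z$ and $E\subseteq Z$, put
$$S_\varepsilon(x):=\{\gamma:|Jx(\gamma)|>\varepsilon\},\qquad H_\varepsilon(E):=\{G\subseteq\Gamma:S_\varepsilon(x)\subseteq G\text{ for some }x\in E\}.$$
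The set $S_\varepsilon(x)$ is finite, and $H_\varepsilon(E)$ increases with $E$.

**Lemma 3.1.** *Let $E\subseteq Z$ be closed, $z\in E$ and $\varepsilon>0$. There is an open set $O\supseteq C_z$ such that $H_\varepsilon(E\cap N)$ is finitely generated whenever $C_z\subseteq N\subseteq O$.*

*Proof.* The set $O_x:=\{x':S_\varepsilon(x')\supseteq S_\varepsilon(x)\}$ is an open neighborhood of $x$. Choose $x_1,\dots,x_p\in E\cap C_z$ such that the sets $O_{x_i}$ cover the nonempty compact set $E\cap C_z$. Put $O:=(Z\setminus E)\cup\bigcup_iO_{x_i}$. If $C_z\subseteq N\subseteq O$, then $H_\varepsilon(E\cap N)$ is generated by $S_\varepsilon(x_1),\dots,S_\varepsilon(x_p)$. ∎

The next proof attaches finite sets of coordinates to each point. There may be uncountably many such sets, but by (3.1) countably many labels suffice to force them to agree at comparable points.

**Theorem 3.1.** *Let $\preceq$ be a preorder with closed sections on an admissible space $Z$. There is a countable family of increasing sets such that, whenever $y\preceq z$ and $z\not\preceq y$, one of them contains $z$ but not $y$. Consequently, there is a strictly monotone function on $Z$.*

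*Proof. Step 1: labels.* Fix $z\in Z$. List the members of $\mathcal N$ containing $C_z$ as $N^1,N^2,\dots$, with repetitions allowed. Put $F_1(z):=\emptyset$.

Suppose that the finite set $F_n(z)=\{\gamma_1<\dots<\gamma_p\}$ has been defined. Choose $q_n(z)=(q^1,\dots,q^p)\in\mathbb Q^p$ such that $z$ belongs to the closed set
$$P_n(z):=\{x:|Jx(\gamma_i)-q^i|\le1/n\text{ for }i=1,\dots,p\}.$$
Apply Lemma 3.1 to the two sets $U^\pm(z)\cap P_n(z)$. It yields $N_n(z)\in\mathcal N$ with $C_z\subseteq N_n(z)\subseteq N^1\cap\dots\cap N^n$ such that both families
$$H_n^\pm(z):=H_{1/n}\big(U^\pm(z)\cap P_n(z)\cap N_n(z)\big)$$
are finitely generated. Set
$$F_{n+1}(z):=F_n(z)\cup F(H_n^+(z))\cup F(H_n^-(z)).$$
The $n$-th *label* of $z$ is $\big(q_n(z),N_n(z),\mu(H_n^+(z)),\mu(H_n^-(z))\big)$. There are only countably many possible labels.

*Step 2: comparable points.* Suppose that $x\preceq z$ and that $x,z$ have the same first $n$ labels. We claim that $F_j,P_j,N_j$ and $H_j^\pm$ agree at $x$ and $z$ for all $j\le n$.

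The sets $F_1$ agree. If the sets $F_j$ agree, then the $j$-th label shows that $P_j$ and $N_j$ agree. Transitivity gives $H_j^+(z)\subseteq H_j^+(x)$ and $H_j^-(x)\subseteq H_j^-(z)$. By (3.1), both inclusions are equalities. Hence the sets $F_{j+1}$ agree, and the claim follows by induction.

*Step 3: separation.* For a finite sequence $c$ of labels, let $W_c$ be the union of the sets $U^+(x)$ over all $x$ whose labels begin with $c$. These sets are increasing, and there are countably many of them. Suppose that $y\preceq z$ and that every $W_c$ containing $z$ contains $y$. We show that $z\preceq y$.

For each $n$ there is $x_n\preceq y$ with the same first $n$ labels as $z$. Since $x_n\preceq z$, Step 2 gives $F_{n+1}(z)\in H_n^-(z)=H_n^-(x_n)$. Also $F_{n+1}(z)\in H_n^+(z)$. Therefore there are $u_n,v_n\in P_n(z)\cap N_n(z)$ with
$$z\preceq u_n,\qquad v_n\preceq x_n\preceq y,\qquad S_{1/n}(u_n)\cup S_{1/n}(v_n)\subseteq F_{n+1}(z).$$
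Let $M:=\bigcup_nF_n(z)$. For $\gamma\in M$, we have $|Jv_n(\gamma)-Jz(\gamma)|\le2/n$ for large $n$. For $\gamma\notin M$, we have $|Jv_n(\gamma)|\le1/n$. The same estimates hold for $u_n$. So $Ju_n$ and $Jv_n$ converge coordinatewise to the same limit.

The sequence $(v_n)$ has a cluster point $v\in C_z$. Otherwise, by compactness, some open $O\supseteq C_z$ would contain $v_n$ for only finitely many $n$. But some $N^j$ lies in $O$, and $v_n\in N^j$ for $n\ge j$. Likewise, $(u_n)$ has a cluster point $u$.

Now $Ju=Jv$, so $u=v$. Since the sections are closed, $z\preceq u=v\preceq y$, as required.

Finally, enumerate the sets $W_c$ as $W_1,W_2,\dots$. As in the classical constructions of utility theory, $\sum_i2^{-i}\mathbf 1_{W_i}$ is strictly monotone. ∎

**Theorem 3.2.** *Let $\mathcal K$ satisfy (O). Then $\mathfrak S\neq\emptyset$ in each of the following cases:*

(i) *$Y$ is WCD and the sections of $\preceq_{\mathcal K}$ are weakly closed;*

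(ii) *$Y$ is reflexive and (W) holds.*

*Proof.* Apply Theorem 3.1 with the weak topology in case (i), and with the bounded weak topology in case (ii). ∎

**Remark 3.1.** Some hypothesis on $Y$ is needed. The unit vectors of $\ell_1(\omega_1)$ form a weakly closed, weakly discrete set. Order them by their indices and leave all other distinct points incomparable. This partial order has a weakly closed graph. It has no strictly monotone function, because $\mathbb R$ contains no strictly increasing $\omega_1$-sequence.

The functions obtained so far are not continuous in general. To gain continuity, we apply Theorem 3.1 in $Z\times\mathbb R$ and pass from increasing sets to their Gerstewitz functions [11].

**Proposition 3.1.** *Let $\preceq$ be a preorder on an admissible space $Z$, and let $d$ be a metric on the set $Z$. Let $\Phi_1,\Phi_2,\dots$ be families of monotone functions, continuous in the topology of $Z$, such that*

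(a) *each $\Phi_j$ is $d$-equicontinuous at every point;*

(b) *whenever $y\not\preceq z$, some $\phi\in\bigcup_j\Phi_j$ satisfies $\phi(y)>\phi(z)$.*

*Then there is a $d$-continuous strictly monotone function. If $U^-(\bar y)=\{\bar y\}$, this function can be chosen with $\bar y$ as its unique minimizer.*

*Proof.* Add the zero function to each $\Phi_j$ and put
$$\rho(y,z):=\sum_j2^{-j}\sup_{\phi\in\Phi_j}\min\{1,(\phi(y)-\phi(z))^+\}.$$
This function takes values in $[0,1]$, satisfies the triangle inequality and is lower semicontinuous in each variable. By (b), $\rho(y,z)=0$ exactly when $y\preceq z$. By (a), $\rho(y_n,y)+\rho(y,y_n)\to0$ whenever $d(y_n,y)\to0$.

On the admissible space $Z\times\mathbb R$, define
$$(y,a)\sqsubseteq(z,b)\ :\Longleftrightarrow\ \rho(y,z)\le b-a.$$
This is a preorder with closed sections. Take a countable family of increasing sets from Theorem 3.1, and discard $\emptyset$ and $Z\times\mathbb R$. For each remaining set $W$, put
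$$s_W(y):=\sup\{t:(y,-t)\in W\}.$$
Since $\rho\le1$ and $W$ is neither empty nor the whole space, $s_W$ is finite. Since $(y,-t)\sqsubseteq(z,-t+\rho(y,z))$, we have
$$s_W(y)-s_W(z)\le\rho(y,z).\tag{3.2}$$
Thus $s_W$ is monotone.

Let $y\preceq z$ and $z\not\preceq y$. For each $t\in\mathbb R$, some $W$ contains $(z,-t)$ but not $(y,-t)$, and then $s_W(y)\le t\le s_W(z)$. The family is countable, so one set $W$ serves two different values of $t$. For this set, $s_W(y)<s_W(z)$.

Enumerate the family and fix $y_0\in Z$. The function
$$s:=\sum_i2^{-i}\big(s_{W_i}-s_{W_i}(y_0)\big)$$
is strictly monotone. It satisfies (3.2), so it is $d$-continuous.

Finally, suppose that $U^-(\bar y)=\{\bar y\}$. The function $\rho(\cdot,\bar y)$ is monotone, $d$-continuous and vanishes only at $\bar y$. Hence $\rho(\cdot,\bar y)e^{s}$ has the required properties. ∎

## 4. CONTINUOUS STRICTLY MONOTONE FUNCTIONS

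### 4.1. Weakly compact sets

Call a family of functions on $A\subseteq c_0(\Gamma)$ *locally finite* if every point of $A$ has a norm neighborhood on which the members have only finitely many distinct restrictions. A locally finite family of norm continuous functions is equicontinuous at every point.

The next lemma uses the coordinate retractions and the truncation technique of [1, 3], adapted so as to preserve monotonicity.

**Lemma 4.1.** *Let $A\subseteq c_0(\Gamma)$ be weakly compact, and let $\preceq$ be a preorder on $A$ with weakly closed graph $G$. Then the set $\mathcal M$ of weakly continuous monotone functions on $A$ has a uniformly dense subset which is a countable union of locally finite families.*

*Proof.* On $A$, the weak topology is that of coordinatewise convergence. By compactness, for $\phi\in\mathcal M$ and $\varepsilon>0$ there are a finite set $F\subseteq\Gamma$ and $\delta>0$ such that
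$$\max_{\gamma\in F}|x(\gamma)-x'(\gamma)|\le\delta\ \Longrightarrow\ |\phi(x)-\phi(x')|\le\varepsilon\qquad(x,x'\in A).\tag{4.1}$$

We use induction on $\kappa:=|\Gamma|$. If $\Gamma$ is countable, then $A$ is compact metrizable and $\mathcal M$ is separable, so one-element families suffice. Let $\kappa$ be uncountable.

*Step 1: retractions.* For each finite $F\subseteq\Gamma$, choose a countable $G_F\subseteq G$ whose image in $\mathbb R^F\times\mathbb R^F$ is dense in the image of $G$. Call $\Delta\subseteq\Gamma$ *saturated* if, for every finite $F\subseteq\Delta$, both components of every pair in $G_F$ are supported in $\Delta$.

Elements of $c_0(\Gamma)$ have countable supports. So every infinite set lies in a saturated set of the same cardinality. Unions of chains of saturated sets are saturated. Hence there is an increasing family $(\Gamma_\alpha)_{\alpha\le\kappa}$ of saturated sets, continuous at limit ordinals, with $\Gamma_\kappa=\Gamma$ and $|\Gamma_\alpha|<\kappa$ for $\alpha<\kappa$.

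Put $r_\alpha x:=\mathbf 1_{\Gamma_\alpha}x$. For $(x,y)\in G$, the pair $(r_\alpha x,r_\alpha y)$ lies in the coordinatewise closure of $\bigcup\{G_F:F\subseteq\Gamma_\alpha\text{ finite}\}$, and so it belongs to $G$. Thus $r_\alpha$ maps $A$ into $A$ and preserves $\preceq$.

Let $\mathcal M_\alpha:=\{\phi\in\mathcal M:\phi=\phi\circ r_\alpha\}$. For $\alpha<\kappa$, apply the induction hypothesis to $r_\alpha A$ and compose with the nonexpansive map $r_\alpha$. We obtain locally finite families $\mathcal E_{\alpha,n}$, $n\in\mathbb N$, whose union is dense in $\mathcal M_\alpha$.

*Step 2: labelled dense sets.* We construct increasing collections $\mathcal D_\alpha$ of labelled functions, with $\mathcal D_\alpha$ dense in $\mathcal M_\alpha$. Let $\mathcal D_0$ consist of the members of the families $\mathcal E_{0,n}$, each with label $n$.

At a limit ordinal $\alpha$, take the union of the earlier collections. It is dense, because (4.1) shows that $\phi\circ r_\beta\to\phi$ uniformly as $\beta\uparrow\alpha$, for every $\phi\in\mathcal M_\alpha$.

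To pass from $\alpha$ to $\alpha+1$, consider all $n,j\in\mathbb N$ and $\phi\in\mathcal E_{\alpha+1,n}$. Choose $\psi\in\mathcal D_\alpha$, with label $\lambda$ say, such that $\|\psi-\phi\circ r_\alpha\|_\infty\le1/j$. Choose $i\in\mathbb N$ such that $|\phi(x)-\phi(x')|\le1/j$ whenever $\|x-x'\|\le1/i$. Add the function
$$\chi:=\max\{\phi-2/j,\ \min\{\psi,\ \phi+2/j\}\}$$
with label $(\lambda,n,j,i)$. We have $\chi\in\mathcal M_{\alpha+1}$ and $\|\chi-\phi\|_\infty\le2/j$, so $\mathcal D_{\alpha+1}$ is dense. Moreover,
$$\|r_{\alpha+1}x-r_\alpha x\|\le1/i\ \Longrightarrow\ \chi(x)=\psi(x),\tag{4.2}$$
because in that case $|\phi(x)-\psi(x)|\le2/j$.

*Step 3: local finiteness.* Labels are finitely nested tuples of integers, so there are countably many of them. We show, by induction on the depth of nesting, that the members of $\mathcal D_\kappa$ with a given label form a locally finite family. This is clear for the labels $n$.

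Consider a label $(\lambda,n,j,i)$ and a point $x\in A$. The set
$$\Lambda:=\{\alpha<\kappa:\|r_{\alpha+1}x-r_\alpha x\|>1/(2i)\}$$
is finite, since $x\in c_0(\Gamma)$. Choose a ball $V$ about $x$, of radius at most $1/(2i)$, on which the functions with label $\lambda$ and the families $\mathcal E_{\alpha+1,n}$, $\alpha\in\Lambda$, have only finitely many restrictions.

If $\chi$ was added at a step $\alpha\notin\Lambda$, then $\chi=\psi$ on $V$ by (4.2). If $\alpha\in\Lambda$, then $\chi|_V$ is determined by $\phi|_V$ and $\psi|_V$. So only finitely many restrictions occur. ∎

**Theorem 4.1.** *Let $Y$ be any Banach space, let $\mathcal K$ satisfy (O) and (W), and let $A\subseteq Y$ be nonempty and weakly compact. Then:*

(i) *there is a norm continuous strictly monotone function $s:A\to\mathbb R$;*

(ii) *a point of $A$ is nondominated in $A$ if and only if it minimizes such a function.*

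Here $\bar y\in A$ is *nondominated* in $A$ if no other point $y\in A$ satisfies $y\preceq_{\mathcal K}\bar y$.

*Proof.* By (F1), the closed linear span of $A$ has a bounded linear injection $J$ into some $c_0(\Gamma)$. It maps $A$ weakly homeomorphically onto $JA$. Apply Lemma 4.1 to the transported order and compose with $J$.

The resulting families are norm equicontinuous. By density and (F2), they satisfy condition (b) of Proposition 3.1. That proposition gives (i) and the necessity in (ii). Sufficiency in (ii) is immediate from strict monotonicity. ∎

**Remark 4.1.** Weak continuity cannot be required. Order the unit ball of $\ell_2(\omega_1)$ coordinatewise. A weakly continuous function on it takes its value at $0$ at all but countably many unit vectors, so it is not strictly monotone.

### 4.2. The whole space

**Theorem 4.2.** *For a Banach space $Y$, the following are equivalent:*

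(i) *every structure satisfying (O) and (W) has a norm continuous function $s\in\mathfrak S$;*

(ii) *every structure with weakly closed graph satisfying (O), (C1) and (C2)′ has a norm continuous function $s\in\mathfrak S$;*

(iii) *$Y$ is reflexive and $\operatorname{dens}Y<\mathfrak b$.*

*Proof.* The implication (i) ⇒ (ii) is trivial.

**(iii) ⇒ (i).** Give $Y$ the bounded weak topology, and let $\kappa:=\operatorname{dens}Y=\operatorname{dens}Y^*$. Suppose that $y\not\preceq_{\mathcal K}z$. Apply (F2) successively on the balls $B_m$ containing $y$ and $z$. This gives a monotone function $\phi:Y\to[0,1]$, weakly continuous on every ball, with $\phi(y)>\phi(z)$.

For each $m$, the relatively open sets $\{(y,z)\in B_m\times B_m:\phi(y)>\phi(z)\}$ therefore cover the complement of the graph in $B_m\times B_m$. The weak topology of $B_m\times B_m$ has a base of cardinality at most $\kappa$. So there is a family $\Phi$ of at most $\kappa$ such functions satisfying condition (b) of Proposition 3.1.

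Each $\phi\in\Phi$ is weakly continuous on the weakly compact set $B_m$, hence uniformly norm continuous there. Choose $\nu_\phi(m)\in\mathbb N$ such that
$$y,z\in B_m,\quad\|y-z\|\le1/\nu_\phi(m)\ \Longrightarrow\ |\phi(y)-\phi(z)|\le1/m.$$
Since $\kappa<\mathfrak b$, there is $\nu\in\mathbb N^{\mathbb N}$ such that $\Phi$ is the union of the families
$$\Phi_j:=\{\phi\in\Phi:\nu_\phi(m)\le\nu(m)\text{ for all }m\ge j\}.$$
Each $\Phi_j$ is norm equicontinuous at every point. Proposition 3.1 now gives (i).

**(ii) ⇒ (iii).** Suppose that (iii) fails. Then $Y$ is infinite dimensional, and up to isomorphism $Y=Y_0\times\mathbb R\times\mathbb R$. Denote the last two coordinate functionals by $u$ and $t$. Put $k:=(0,0,1)$ and $w_m:=(0,m,0)$, and identify $x\in Y_0$ with $(x,0,0)$. In each of the following two cases we define a relation $\preceq$ and put $\mathcal K(y):=U^+(y)-y$.

*Case 1: $Y$ is not reflexive.* By the Eberlein–Šmulian theorem, the unit ball of $Y_0$ contains a sequence $(x_j)$ of nonzero vectors with no weak cluster point. For $m,j\in\mathbb N$, put
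$$p_{m,j}:=\Big(0,\,m+\frac1{j+1},\,0\Big),\qquad q_{m,j}:=\frac{x_j}{m}.$$
On the hyperplane $\{t=0\}$, let $R$ consist of the diagonal, the pairs $(w_l,w_m)$ with integers $0\le l<m$, and the pairs $(p_{m,j},q_{m,j})$.

The points $w_m$, $p_{m,j}$ and $q_{m,j}$ form three disjoint sets, so $R$ is a partial order. Every point of $Y\times Y$ has a weak neighborhood containing only finitely many of the off-diagonal pairs. Indeed, the functional $u$ bounds $m$ locally, and for fixed $m$ the sequence $(q_{m,j})_j$ has no weak cluster point. Hence $R$ is weakly closed.

Let $\preceq$ be the product of $R$ with the usual order in the coordinate $t$. It is a weakly closed partial order, and (C2)′ holds. The nonzero elements of $\mathcal K(y)$ with $t=0$ are either positive multiples of $w_1$, or a single vector, or absent. Thus (C1) holds.

If $s\in\mathfrak S$ were continuous, then
$$s(0)<s(w_1)\le s(w_m)=\lim_js(p_{m,j})\le\sup_js(q_{m,j}).$$
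The right-hand side tends to $s(0)$ as $m\to\infty$, because $\|q_{m,j}\|\le1/m$. This is a contradiction.

*Case 2: $Y$ is reflexive and $\operatorname{dens}Y\ge\mathfrak b$.* By (F1), there is a bounded linear injection $Y_0^*\to c_0(\Gamma)$. Its coordinate functionals are elements of $Y_0$, and they span a dense subspace. So we can select $\mathfrak b$ linearly independent ones. Index them as $(e_\sigma)_{\sigma\in\Sigma}$, where $\Sigma\subseteq\mathbb N^{\mathbb N}$ is unbounded. Every weak neighborhood of $0$ contains all but finitely many $e_\sigma$.

Let $\le$ be the order induced by the cone $Q:=\{(x,u,t):t\ge\|x\|+|u|\}$. Let $R$ consist of the pairs
$$(0,e_\sigma),\qquad(0,w_m),\qquad\Big(e_\sigma,\ w_m+\frac{k}{\sigma(m)}\Big),\qquad\Big(w_m,\ \frac km\Big)\qquad(\sigma\in\Sigma,\ m\in\mathbb N).$$
Define $y\preceq z$ to mean that $y\le z$, or that $y\le a$ and $b\le z$ for some $(a,b)\in R$. Note that $t(a)=0\le t(b)$ for every $(a,b)\in R$.

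*Transitivity.* Let $(a,b),(a',b')\in R$ with $b\le a'$. Then $t(b)=0$ and $b=a'$, so $a=0$. Either $b'=w_m+k/\sigma(m)\ge w_m$, where $(0,w_m)\in R$, or $b'=k/m\ge0$. In both cases $a\preceq b'$. Transitivity follows.

*Antisymmetry, (C1) and (C2).* The functional $t$ is monotone. If $y\preceq z$, $y\ne z$ and $t(y)=t(z)$, then $y=0$ and $z$ is some $e_\sigma$ or $w_m$. No two of these vectors are opposite. This proves antisymmetry and $\mathcal K(y)\cap-\mathcal K(y)=\{0\}$. Since $0\in\mathcal K(y)$, $\mathcal K(y)+Q\subseteq\mathcal K(y)$ and $k\in\operatorname{int}Q$, condition (C2) holds, and hence so does (C2)′. Closedness of the values follows from the next step.

*Weak closedness.* Let $(y_i,z_i)$ be a net in the graph converging weakly to $(y,z)$. Since $Q$ is weakly closed, we may assume that $y_i\le a_i$ and $b_i\le z_i$ with $(a_i,b_i)\in R$. Then
$$|u(a_i)|\le|u(y_i)|-t(y_i),\qquad|u(b_i)|\le|u(z_i)|+t(z_i).$$
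So the index $m$, where it occurs, is eventually bounded. Along a subnet, $(a_i,b_i)$ converges weakly to a pair $(a,b)$ which belongs to $R$, equals $(0,0)$, or has the form $(0,w_m+\lambda k)$ with $\lambda\ge0$. In each case $y\le a\preceq b\le z$, and so $y\preceq z$.

Now suppose that $s\in\mathfrak S$ is continuous. For each $m$, choose $\tau(m)\in\mathbb N$ such that
$$s(w_m+k/n)<s(w_m)+1/m\qquad\text{for all }n\ge\tau(m).$$
Since $\Sigma$ is unbounded, some $\sigma\in\Sigma$ satisfies $\sigma(m)>\tau(m)$ for infinitely many $m$. For these $m$,
$$s(e_\sigma)<s\big(w_m+k/\sigma(m)\big)<s(w_m)+1/m<s(k/m)+1/m.$$
Letting $m\to\infty$ gives $s(e_\sigma)\le s(0)$. This contradicts $0\preceq e_\sigma$ and $e_\sigma\neq0$. ∎

**Corollary 4.1.** *Assertion (i) of Theorem 4.2 fails for $\ell_2(\mathbb R)$. For $\ell_2(\omega_1)$, it fails under the continuum hypothesis and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$. It is therefore independent of ZFC, provided ZFC is consistent.*

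*Proof.* Combine Theorem 4.2 with (F3). ∎

**Remark 4.2.** The structure in Case 2 satisfies (C2), and all its values contain one cone with nonempty interior. By Theorems 3.2 and 4.1, it has a strictly monotone function on $Y$ and a continuous one on each ball.

The restriction on the density does not arise for a constant closed convex pointed cone. In that case the positive functionals in the dual unit ball form a single family to which Proposition 3.1 applies.

## 5. DUALITY FOR NONDOMINATED SOLUTIONS

Consider the problem of minimizing $f$ with respect to $\mathcal K$ over a nonempty feasible set $\mathcal S$, and put $A:=f(\mathcal S)$. Write $\operatorname{ND}(A,\mathcal K)$ for the set of nondominated points of $A$. A solution $\bar x$ is *proper* if it minimizes $s\circ f$ over $\mathcal S$ for some $s\in\mathfrak S$ [2, Definition 4.2]. The strong duality theorem [2, Theorem 4.4] is stated for proper solutions.

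We take the Lagrange function used in the proof of that theorem, which equals $f$ on $\mathcal S$ and $+\infty$ elsewhere. The dual feasible set is then
$$\overline{\mathcal S_D}=\{h\in Y:s(h)=\inf s(A)\text{ for some }s\in\mathfrak S\}.$$
Its set of maximal points for $\preceq_{\mathcal K}$ is denoted by $\operatorname{Max}(\overline{\mathcal S_D},\mathcal K)$.

**Theorem 5.1.** *Let the hypotheses of Theorem 3.2(i) or (ii) hold, including (O).*

(i) **(Strong duality)** *Every nondominated solution is proper, and $\operatorname{ND}(A,\mathcal K)\subseteq\operatorname{Max}(\overline{\mathcal S_D},\mathcal K)$.*

(ii) **(Inverse strong duality)** *If also (C2)′ holds and $U:=\bigcup_{a\in A}(a+\mathcal K(a))$ is closed, then $\operatorname{ND}(A,\mathcal K)=\operatorname{Max}(\overline{\mathcal S_D},\mathcal K)$.*

*Proof.* By Theorem 3.2, there is $s_0\in\mathfrak S$, and we may assume that its values lie in $(0,1)$. Adding a nonnegative multiple of the indicator of an increasing set preserves membership in $\mathfrak S$. Strict monotonicity also gives weak duality:
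$$a\in A,\quad h\in\overline{\mathcal S_D},\quad a\preceq_{\mathcal K}h\ \Longrightarrow\ a=h.\tag{5.1}$$

(i) Let $\bar y\in\operatorname{ND}(A,\mathcal K)$. The function $s_0+\mathbf 1_{Y\setminus U^-(\bar y)}$ belongs to $\mathfrak S$ and attains its minimum over $A$ at $\bar y$. So the corresponding solution is proper and $\bar y\in\overline{\mathcal S_D}$. By (5.1), $\bar y$ is maximal.

(ii) Let $h$ be maximal. If $h\in U$, then (5.1) shows that $h\in\operatorname{ND}(A,\mathcal K)$.

Suppose that $h\notin U$, and choose $\varepsilon>0$ with $h':=h+\varepsilon k\notin U$. Then $h\preceq_{\mathcal K}h'$. We cannot have $A\subseteq U^+(h')$, since this would give $s(h)<s(h')\le\inf s(A)$ for all $s\in\mathfrak S$. Therefore $s_1:=s_0+\mathbf 1_{U^+(h')}$ satisfies
$$\lambda:=s_1(h')-\inf s_1(A)>0.$$
The set $U$ is increasing, contains $A$ and does not contain $h'$. So $s_2:=s_1+\lambda\mathbf 1_U$ belongs to $\mathfrak S$ and satisfies $s_2(h')=\inf s_2(A)$. Thus $h'\in\overline{\mathcal S_D}$, which contradicts the maximality of $h$. ∎

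An inverse duality statement was asked for in [2, Section 5]. Part (ii) supplies one for the Lagrange function above. It makes no claim about the dual problem for weakly nondominated solutions in [2, Section 4.1].

## 6. CONCLUSION

For domination structures that induce a partial order with weakly closed graph, the hypothesis $\mathfrak S\ne\emptyset$ of [2] holds automatically in every WCD space. A norm continuous strictly monotone function always exists on weakly compact sets. On the whole space, it is guaranteed for all such structures precisely when the space is reflexive and has density less than $\mathfrak b$.

The two counterexamples in Theorem 4.2 have some nonconvex domination sets. We have not determined which spaces have the corresponding property when only convex-valued structures are allowed.

## REFERENCES

[1] D. Amir, J. Lindenstrauss, The structure of weakly compact sets in Banach spaces, Ann. of Math. 88 (1968), 35–46.

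[2] T.Q. Bao, T.T. Le, C. Tammer, V.A. Tuan, Duality in vector optimization with domination structures, 2019.

[3] Y. Benyamini, M.E. Rudin, M. Wage, Continuous images of weakly compact subsets of Banach spaces, Pacific J. Math. 70 (1977), 309–324.

[4] A. Blass, Combinatorial cardinal characteristics of the continuum, In: Handbook of Set Theory, 395–489, Springer, Dordrecht, 2010.

[5] G. Bosi, G. Herden, On continuous multi-utility representations of semi-closed and closed preorders, Math. Social Sci. 79 (2016), 20–29.

[6] M.J. Campión, J.C. Candeal, E. Induráin, The existence of utility functions for weakly continuous preferences on a Banach space, Math. Social Sci. 51 (2006), 227–237.

[7] A. Caterino, R. Ceppitelli, F. Maccarino, Continuous utility functions on submetrizable hemicompact k-spaces, Appl. Gen. Topol. 10 (2009), 187–195.

[8] G. Eichfelder, Variable Ordering Structures in Vector Optimization, Springer, Heidelberg, 2014.

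[9] M. Estévez Toranzo, C. Hervés Beloso, On the existence of continuous preference orderings without utility representations, J. Math. Econom. 24 (1995), 305–309.

[10] M. Fabian, Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces, Wiley, New York, 1997.

[11] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297–320.

[12] V.L. Levin, A continuous utility theorem for closed preorders on a σ-compact metrizable space, Soviet Math. Dokl. 28 (1983), 715–718.

[13] E. Minguzzi, Normally preordered spaces and utilities, Order 30 (2013), 137–150; arXiv:1106.4457.

[14] L. Nachbin, Topology and Order, Van Nostrand, Princeton, 1965.

[15] B. Peleg, Utility functions for partially ordered topological spaces, Econometrica 38 (1970), 93–96.

[16] M.K. Richter, Revealed preference theory, Econometrica 34 (1966), 635–645.

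[17] L. Vašák, On one generalization of weakly compactly generated Banach spaces, Studia Math. 70 (1981), 11–19.
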